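# Quadratic Prediction Size for High-Accuracy Integral Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online allocation, an algorithm picks one vector of costs or rewards for $d$ agents at every step. Cohen and Panigrahi showed that one short weight per agent, $O(d\log(d/\epsilon))$ bits in all, gives a $(1\pm\epsilon)$-approximate fractional solution for the MinMax and MaxMin objectives. The same weights give an integral solution when items are small.

We show that no prediction of this size works for integral allocation in general. When $\epsilon$ is a sufficiently small inverse polynomial in $d$, every algorithm needs $\Omega(d^2)$ predicted bits, even with two options per step and no integrality gap. For unsplittable routing on $d$ arcs with arbitrary candidate paths, $\Omega(d/\epsilon)$ bits are needed whenever $(\log d)/d\le\epsilon\le1/6$. Conversely, with at most $K$ options per step, $d^2\operatorname{polylog}(dK/\epsilon)$ bits suffice to minimize any monotone norm, for all item sizes and horizons. Thus the quadratic bound is tight up to logarithmic factors when there are polynomially many options.

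## 1 Introduction

A prediction is most useful to an online algorithm when it is much shorter than the input. For allocation problems, very short predictions are known. Cohen and Panigrahi [9] allow each option to be an arbitrary nonnegative vector over $d$ agents, a model that includes routing, scheduling and fair division. They prove that a single weight vector, taken from a net of size $(d/\epsilon)^{O(d)}$, leads to a nearly optimal fractional solution for MinMax and MaxMin.

Often an option cannot be split: a job runs on one machine, and a connection uses one path. The integral guarantee in [9] assumes that every entry is at most an $O(\epsilon^2/\log d)$ fraction of the optimum. Some such assumption is needed to compete with a fractional optimum, because of integrality gaps. But this does not rule out equally short predictions that compete with the best *integral* solution on every instance.

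In this paper, we rule them out and identify what the cost depends on. Suppose that each option affects at most $s$ agents, there are polynomially many options per step, and $\epsilon$ is polynomially small in $s$. Then the necessary and sufficient prediction size is $ds$, up to logarithmic factors. General vector options, which distinguish [9] from earlier work, therefore cost about a factor of $d$ more than assigning items to single agents.

The lower bound hides a decreasing chain of subspaces over a finite field in the options. Each correct choice determines a tangent hyperplane, and all later options lie in that hyperplane, so a mistake can never be repaired. The upper bound uses sample compression. Its prediction is a short list of comparisons between options, from which the algorithm infers all the other comparisons that it needs.

**Organization.** Section 2 gives the model and the results, and Section 3 discusses earlier work. Section 4 proves the main lower bound and Section 5 the main upper bound. Section 6 treats routing, Nash social welfare and identical machines. Two supplementary propositions are proved in the appendix.

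## 2 Our Contributions

Throughout, $d\ge2$, $0<\epsilon\le1/2$, and $\log$ has base 2.

**Online Allocation Problem.** At step $t$, a finite nonempty set $A_t\subseteq\mathbb R^d_+$ arrives. An integral algorithm irrevocably selects a vector of $A_t$, and a fractional algorithm selects a point of $\operatorname{conv}A_t$. The sum $\ell$ of the selections is the load vector, and the goal is to optimize $f(\ell)$. MinMax minimizes $\max_i\ell_i$, and MaxMin maximizes $\min_i\ell_i$. Algorithms are integral unless stated otherwise, and OPT is the integral optimum.

An instance is *$s$-sparse* if every option has at most $s$ nonzero entries, where $1\le s\le d$. We write $K\ge2$ for an upper bound on $|A_t|$. Following [9], $f$ is *well-behaved* if it is nonnegative, monotone and homogeneous of degree one.

**Prediction Size.** A deterministic algorithm with $B$ predicted bits is a list of $2^B$ deterministic online algorithms, one for each prediction. The list may depend on $f,d,s,K,\epsilon$, but not on the instance. Its value on an instance is that of its best member. A randomized algorithm is a distribution over such lists, evaluated in expectation. Memory, running time and the meaning of the bits are unrestricted.

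**Lower Bounds.** Our main result is the following.

**Theorem 2.1.** *For every $\gamma\in(0,1]$ there are constants $C,c>0$ with the following property. If $\epsilon\le(2s)^{-C}$, then every randomized algorithm that is $(1+\epsilon)$-competitive for MinMax, or $(1-\epsilon)$-competitive for MaxMin, on $s$-sparse instances uses at least*
$$c\cdot ds\cdot\left(\frac{\log(1/\epsilon)}{\log(s\log(1/\epsilon))}\right)^2$$
*predicted bits. This holds even if there are at most $d/\epsilon$ steps, each step has at most two options, every entry is at most $\epsilon^{1-\gamma}\,\mathrm{OPT}$, and the fractional and integral optima coincide.*

For $s=d$ and $\epsilon=(2d)^{-C}$, the bound is $\Omega(d^2)$, whereas the fractional problem needs only $O(d\log d)$ bits. In particular, the small-items threshold of [9] cannot be relaxed to $\epsilon^{1-\gamma}$ while keeping the prediction size. A variant of the construction covers larger $\epsilon$.

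**Theorem 2.2.** *Consider unsplittable unit-demand routing with candidate paths on $d$ arcs, for sufficiently large $d$. Every randomized $(1+\epsilon)$-competitive algorithm for congestion uses*

*(a) $\Omega(d\cdot\min\{1/\epsilon,\ d/\log d\})$ predicted bits, if $\epsilon\le1/6$ and the number of candidate paths is unrestricted;*

*(b) $\Omega(d^2/\log^2d)$ predicted bits, if $\epsilon\le1/d^2$, even with at most two candidate paths per request.*

**Upper Bounds.** The factor $ds$ in Theorem 2.1 is the right one.

**Theorem 2.3.** *Let $f$ be well-behaved, and consider $s$-sparse instances with at most $K$ options per step.*

*(a) If $f$ is subadditive, there is a deterministic $(1+\epsilon)$-competitive algorithm for minimizing $f$ with $O(ds\log^2(d/\epsilon)\log(dK/\epsilon))$ predicted bits, for any number of steps.*

*(b) Given an upper bound $T\ge2$ on the number of steps, there is a deterministic $(1-\epsilon)$-competitive algorithm for maximizing $f$ with $O(ds\log^2(dT/\epsilon)\log(TK))$ predicted bits.*

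For MinMax, a quadratic lower bound does require polynomially small $\epsilon$.

**Proposition 2.4.** *For MinMax with arbitrary option sets, there is a deterministic $(1+\epsilon)$-competitive algorithm with $O(d\epsilon^{-2}\log^2(d/\epsilon))$ predicted bits.*

Subadditivity cannot simply be dropped from Theorem 2.3(a).

**Proposition 2.5.** *For every $\rho\ge1$ and $N\ge1$, a deterministic $\rho$-competitive algorithm for minimizing $\sqrt{\ell_1\ell_2}$ needs $N$ predicted bits on instances with $N+1$ steps, even if it is fractional.*

Consequently, the horizon-independent net in [9, Theorem 4.1] cannot exist for every well-behaved minimization objective. The reduction in [9, Appendix F] divides the weights by the optimal loads, which can take them outside the net. This does not affect the MinMax and MaxMin results of [9].

**Applications.** In Section 6, we extend the lower bound to Nash social welfare. We also show that the number of parallel schedules needed for ratio $1+\epsilon$ on two identical machines is superpolynomial, and at most quasi-polynomial, in $1/\epsilon$.

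## 3 Related Work

Learned weights for load balancing were introduced by Lattanzi et al. [13] and extended in [14, 8]. These papers treat $s=1$. The closest work to ours is [9], which treats general vectors. We borrow its rule for deleting very costly options, and Lemma 5.4 is a Euclidean variant of its duality argument.

Our measure of prediction size is advice complexity, and the counting in Lemma 4.2 is the standard string-guessing argument [4]. For matching with $d$ offline vertices, $\Omega(d\log(1/\epsilon))$ bits are needed when $\epsilon$ is not too small [10], and Chowdhury [7] sharpens this bound. Renault et al. [16] prove lower bounds for exactly optimal scheduling. We know of no earlier lower bound for $(1\pm\epsilon)$-competitive MinMax or MaxMin that exceeds the order $d\log(d/\epsilon)$ of the fractional upper bound.

For integral scheduling, Albers and Hellwig [1] achieve ratio $1+\epsilon$ on $d$ identical machines with $(d/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$ parallel schedules. Boyar et al. [5] use $O((4\epsilon^{-1}\log T+2)^d\log T)$ bits for $T$ jobs on unrelated machines. Both bit counts are polynomial in $1/\epsilon$ for fixed $d$, while ours is polylogarithmic. Our handling of the unknown scale resembles the guessing scheme in [1].

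The upper bound combines the one-inclusion predictor of Haussler, Littlestone and Warmuth [12] with boosting [11]. This is a known route to sample compression; see [6] and, for partial concept classes, [2]. Our contribution there is to identify a suitable class, the lexicographically first representations of sums. The use of strict convexity to exclude additive relations, as in Lemma 4.1, goes back to Behrend [3].

## 4 Lower Bounds via Nested Hyperplanes

We first build a sequence of choices over a finite field in which the target sum has only one representation. We then encode it as an allocation instance.

**The Algebraic Construction.** Let $n\ge1$ and $H\ge2$ be integers, and let $p>n(H-1)^2$ be prime. Put $N=n(n+1)/2$ and $Z=\{0,\dots,H-1\}$. Divide $[N]$ into consecutive *levels* $L_1,\dots,L_n$ with $|L_j|=n+1-j$.

**Lemma 4.1.** *For every $\theta\in Z^N$ there are maps $a_t^\theta:Z\to\mathbb F_p^{n+1}$, $t\in[N]$, with $a^\theta_t(0)=0$, such that:*

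*(i) $a_t^\theta$ depends only on the entries of $\theta$ in levels before that of $t$;*

*(ii) if $z\in Z^N$ and $\sum_ta_t^\theta(z_t)=\sum_ta_t^\theta(\theta_t)$, then $z=\theta$.*

*Proof.* We define subspaces $V_1\supset V_2\supset\cdots$ with $\dim V_j=n+2-j$, starting from $V_1=\mathbb F_p^{n+1}$. Given $V_j$, choose a basis $\{\mathbf b_t:t\in L_j\}\cup\{\mathbf c_j\}$ by a fixed rule, and set
$$a_t^\theta(z)=z\,\mathbf b_t+z^2\,\mathbf c_j\qquad(t\in L_j,\ z\in Z).$$
Define a linear map $\lambda_j:V_j\to\mathbb F_p$ by $\lambda_j(\mathbf b_t)=-2\theta_t$ and $\lambda_j(\mathbf c_j)=1$. Let $V_{j+1}=\ker\lambda_j$. Property (i) holds by construction.

For (ii), suppose $z\ne\theta$, and let $L_j$ be the first level on which they differ. In the difference of the two sums, earlier levels cancel and later levels contribute vectors of $V_{j+1}$. So the difference lies in $V_j$, and its image under $\lambda_j$ is
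$$\sum_{t\in L_j}(z_t^2-2\theta_tz_t+\theta_t^2)=\sum_{t\in L_j}(z_t-\theta_t)^2.$$
As an integer, this lies between $1$ and $n(H-1)^2<p$. Hence the difference is nonzero. ∎

Note that the target sum takes only $O(n\log p)$ bits to write down, while $\theta$ takes $\Theta(n^2\log H)$.

**Branching Families.** Consider instances $I_\theta$, $\theta\in\Theta$, each with a designated solution. We call the family *branching* if any two of its instances have the same option sets up to and including some step at which their designated solutions differ.

**Lemma 4.2.** *Fix a finite branching family and a randomized algorithm with $B\le\log|\Theta|-1$ predicted bits. There is a $\theta$ such that, with probability at least $1/2$, no prediction produces the designated solution of $I_\theta$.*

*Proof.* A deterministic online algorithm produces the designated solution of at most one instance in the family. A list of $2^B$ algorithms therefore does so for at most half of the instances. Average over the random list. ∎

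**Encoding as Loads.** We now pack several field elements into each coordinate.

*Proof of Theorem 2.1.* Set
$$r=\min\{s,\lfloor d/2\rfloor\},\qquad\beta=\gamma\log(1/\epsilon)-2,\qquad h=\lceil\log(r\beta)\rceil,\qquad g=\lfloor\beta/(3h)\rfloor.$$
If $C$ is large enough in terms of $\gamma$, then $\epsilon\le1/12$, $\beta\ge(\gamma/2)\log(1/\epsilon)$ and $g\ge3$.

Apply Lemma 4.1 with $n=rg-1$, $H=2$ and a prime $p\in(n,2n]$. Let $Q=Np$ and $U=\lfloor1/(3\epsilon)\rfloor\ge1/(4\epsilon)$. Since $Q\le(n+1)^3\le2^{3h}$, we have
$$Q^g\le2^\beta=\epsilon^{-\gamma}/4\le\epsilon^{1-\gamma}U.\tag{1}$$

Write the $rg$ entries of $a_t^\theta(1)$ as integers in $\{0,\dots,p-1\}$. Read each group of $g$ entries as the digits of a number in base $Q$. This gives a nonzero vector $u_t\in\mathbb Z_+^r$.

Adding at most $N$ of these vectors causes no carries. So every subset sum has entries below $Q^g$, and equal subset sums have equal digit sums. Reducing the digit sums modulo $p$ and applying Lemma 4.1(ii), we get, for $z\in\{0,1\}^N$,
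$$\sum_tz_tu_t=\sum_t\theta_tu_t\quad\Longrightarrow\quad z=\theta.\tag{2}$$

A *block* uses $2r$ agents, with agent $i$ paired with agent $r+i$. For $t\in[N]$, its $t$th step offers $(u_t,0)$ and $(0,u_t)$. The designated solution takes the first option exactly when $\theta_t=1$. After these steps come single-option steps, each adding one unit to one agent, until every designated load equals $U$. This is possible by (1).

The full instance presents $\lfloor d/(2r)\rfloor$ blocks in sequence, on disjoint agents and each with its own string $\theta$. Every leftover agent receives $U$ forced units. By Lemma 4.1(i), the family is branching: consider the first position at which two concatenated strings differ.

Under every solution, including fractional ones, each pair has total load $2U$. So the fractional and integral optima of both objectives equal $U$. The instance is $s$-sparse, and (1) bounds its entries. Every step adds at least one unit, so there are at most $dU\le d/\epsilon$ steps.

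By (2), every non-designated integral solution gives some pair the loads $U+k$ and $U-k$ with $k\ge1$. Suppose $B\le\log|\Theta|-1$. By Lemma 4.2, on some instance the expected value is worse than $U$ by at least $1/2>\epsilon U$. Hence a competitive algorithm has $B>\log|\Theta|-1\ge\frac12\log|\Theta|$. Finally,
$$\log|\Theta|=\Big\lfloor\frac d{2r}\Big\rfloor N\ge\frac d{4r}\cdot\frac{(rg)^2}4=\frac{drg^2}{16}.$$
The theorem follows from $r\ge s/3$, $g\ge\beta/(6h)$ and $h=O(\log(s\log(1/\epsilon)))$. ∎

## 5 Online Allocation without Small Items via Predicted Comparisons

We first show how to hit any attainable integer sum exactly. We then reduce both parts of Theorem 2.3 to this task.

### 5.1 Hitting an Integer Target

**Lemma 5.1.** *Fix $N,Q\ge2$. Consider $s$-sparse instances with at most $N$ steps, at most $K$ options per step, and entries in $\{0,\dots,Q\}$. There is a deterministic algorithm with $O(ds\log^2(dNQ)\log(NK))$ predicted bits such that every $z\in\sum_tA_t$ is its load vector for some prediction.*

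Order vectors lexicographically, and compare sequences of vectors at the first time they differ. Let $x=(x_t)$ be the first solution with sum $z$. The prediction will let the algorithm reproduce $x$.

**Canonical Labelings.** A *comparison* is a pair $(t,\{u,v\})$, where $t\in[N]$ is its time and $u\ne v$ are $s$-sparse vectors in $\{0,\dots,Q\}^d$. Let $F$ be a set of comparisons with distinct times. A *labeling* of $F$ picks one vector from each comparison. It is *canonical* if it is first among the labelings of $F$ with the same sum. Distinct canonical labelings have distinct sums, so there are at most $M=(NQ+1)^d$ of them.

The comparisons that matter are
$$\mathcal R=\{(t,\{x_t,v\}):v\in A_t\setminus\{x_t\}\},$$
and the correct label at time $t$ is $x_t$. If $F\subseteq\mathcal R$ has distinct times, then its correct labeling $x|_F$ is canonical. Otherwise, substituting an earlier labeling with the same sum would contradict the choice of $x$.

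Join two labelings of $F$ by an edge if they differ in exactly one comparison.

**Claim 5.2.** *The graph on any nonempty set $\mathcal C$ of labelings has an orientation with all out-degrees at most $\log|\mathcal C|$.*

*Proof.* We use induction; the case $|\mathcal C|=1$ is trivial. Otherwise, split $\mathcal C$ by a comparison on which its members disagree, and orient both parts inductively. The edges between the parts form a matching. Direct them from a smaller part to the other. That part has size at most $|\mathcal C|/2$, so the bound is preserved. ∎

For every $F$, fix such an orientation of its canonical labelings, independently of the instance.

**A Weak Predictor.** For a list $S$ of comparisons, let $\operatorname{red}(S)$ keep the least comparison, in a fixed order, for each time that occurs in $S$. Given $S$ with labels, the predictor $h_S$ labels a comparison $q$ as follows.

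1. If the time of $q$ occurs in $S$, it returns the label recorded for that time.
2. Otherwise, it considers the two labelings of $\operatorname{red}(S)\cup\{q\}$ that extend the recorded labels. If exactly one is canonical, it follows that one. If both are, it follows the head of the edge joining them.

When these rules do not name a vector of $q$, it returns the smaller vector.

**Claim 5.3.** *Let $m=\lceil4\log M\rceil$. For every distribution on $\mathcal R$, there is a correctly labeled list $S\in\mathcal R^m$ for which $h_S$ errs with probability at most $1/4$.*

*Proof.* Draw $q_0,\dots,q_m$ independently. Let $S_j$ be the correctly labeled list with $q_j$ omitted, and let $F=\operatorname{red}(q_0,\dots,q_m)$.

If the time of $q_j$ occurs in $S_j$, then $h_{S_j}$ is correct on $q_j$. Otherwise, $F=\operatorname{red}(S_j)\cup\{q_j\}$, and an error requires an edge leaving $x|_F$ that changes the label of $q_j$. Different indices $j$ of this second kind have different times, and hence give different edges. So at most $\log M$ indices produce an error.

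By symmetry, $h_{S_0}$ errs on $q_0$ with probability at most $\log M/(m+1)\le1/4$. Some fixed $S_0$ does at least as well. ∎

*Proof of Lemma 5.1.* We may assume that $\mathcal R\ne\emptyset$. Give each of its at most $NK$ comparisons weight 1. In each of $J$ rounds, apply Claim 5.3 to the normalized weights, and triple the weights of the mislabeled comparisons.

The total weight grows by a factor of at most $3/2$ per round. A comparison that is mislabeled in at least half of the rounds ends with weight at least $3^{J/2}$. Choose $J=O(\log(NK))$ with $NK(3/2)^J<3^{J/2}$. Then a strict majority of the $J$ predictors is correct on every comparison in $\mathcal R$.

The prediction consists of the $J$ labeled lists. At step $t$, the algorithm selects the option that wins a strict majority against every other option in $A_t$. At most one option has this property, and $x_t$ has it. If a wrong prediction yields no such option, the algorithm takes the first one.

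A labeled comparison takes $O(s\log(dNQ))$ bits, and the prediction contains $Jm=O(d\log(NQ)\log(NK))$ of them. ∎

### 5.2 Minimization with an Unbounded Horizon

Define the *size* of step $t$ as $w_t=\max_{v\in A_t}\|v\|_1$. We handle small steps with a weight vector and large steps with Lemma 5.1.

**Lemma 5.4.** *Suppose $\sum_tw_t\le1$, and let $0<\kappa\le1/2$. There is a fractional algorithm with $O(d\log(d/\kappa))$ predicted bits such that, for every $\ell\in\sum_tA_t$, some prediction gives a load within Euclidean distance $2\kappa$ of $\ell$.*

*Proof.* Ignore steps of size zero. Over $y_t\in\operatorname{conv}A_t$, minimize
$$\sum_t\frac{\|y_t\|_2^2}{w_t}+\frac1{\kappa^2}\Big\|\sum_ty_t-\ell\Big\|_2^2.$$
A solution with sum $\ell$ has value at most 1, so the minimizer satisfies $\|\sum_ty_t-\ell\|_2\le\kappa$. Put $\alpha=(\sum_ty_t-\ell)/\kappa^2$, so that $\|\alpha\|_2\le1/\kappa$.

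First-order optimality gives $\langle y_t+w_t\alpha,\,v-y_t\rangle\ge0$ for all $v\in\operatorname{conv}A_t$. That is, $y_t$ is the projection of $-w_t\alpha$ onto $\operatorname{conv}A_t$.

The prediction is a grid point $\alpha'$ with $\|\alpha'-\alpha\|_2\le\kappa$, and the algorithm selects the projection of $-w_t\alpha'$. Projections are 1-Lipschitz, so the sum moves by at most $\kappa\sum_tw_t\le\kappa$. ∎

**Lemma 5.5.** *Suppose $\sum_tw_t\le1$, and let $0<\eta\le1/2$. There is a deterministic algorithm with $O(ds\log^2(d/\eta)\log(dK/\eta))$ predicted bits such that, for every $\ell\in\sum_tA_t$, some prediction gives a load $\ell'$ with $\|\ell'-\ell\|_1\le\eta$.*

*Proof.* Fix a solution with sum $\ell$. Put $\kappa=\eta/(8\sqrt d)$, $N=\lceil\kappa^{-2}\rceil$ and $Q=\lceil2dN/\eta\rceil$. Call a step *large* if $w_t>\kappa^2$.

There are at most $N$ large steps. On this subsequence, replace each option $v$ by $\lfloor Qv\rfloor$, and use Lemma 5.1 to match the rounded sum of the fixed solution. Select any original option with the prescribed rounding. The error is at most $N/Q$ per coordinate, and so at most $\eta/2$ in $\|\cdot\|_1$.

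On the remaining steps, Lemma 5.4 supplies points $y_t$ whose sum is within $2\kappa$ of the fixed solution's sum over those steps. To round them, let $e$ be the sum of $v_{t'}-y_{t'}$ over the earlier such steps, and select $v_t\in A_t$ minimizing $\langle e,v_t\rangle$.

Then $\langle e,v_t-y_t\rangle\le0$, so $\|e\|_2^2$ grows by at most $4w_t^2$. At the end, $\|e\|_2^2\le4\kappa^2$. These steps therefore contribute an error of at most $4\kappa$ in $\|\cdot\|_2$, and so at most $\eta/2$ in $\|\cdot\|_1$. ∎

**Preprocessing.** Let $f$ be well-behaved and subadditive, and let $\mathbf e_i$ be the $i$th unit vector. A coordinate with $f(\mathbf e_i)=0$ does not affect $f$, so we erase it. Rescale the others so that $f(\mathbf e_i)=1$. Then
$$\|v\|_1/d\le f(v)\le\|v\|_1\qquad\text{and}\qquad f(v')\le f(v)+\|v'-v\|_1.\tag{3}$$
If $\mathrm{OPT}=0$, every step contains the zero vector, and the deletion rule below leaves only that option. So assume $\mathrm{OPT}>0$.

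**Lemma 5.6.** *With $O(\log(d/\epsilon))$ predicted bits, an online algorithm can delete options and divide the steps into consecutive phases as follows. Each phase has a scale, known when it begins, that bounds its total size. Moreover:*

*(i) the scale $\sigma$ of the last phase satisfies $\mathrm{OPT}\le\sigma\le(4d^2/\epsilon)\,\mathrm{OPT}$;*

*(ii) the last phase has a solution of value at most $(1+\epsilon/2)\,\mathrm{OPT}$;*

*(iii) the earlier phases have total size at most $(\epsilon/4)\,\mathrm{OPT}$.*

*Proof.* Let $\mu_t=\min_{v\in A_t}\|v\|_1$, and delete the options with $\|v\|_1>(2d/\epsilon)\mu_t$. Sizes now refer to the remaining options.

Take an optimal solution, with load $\ell^*$, and replace each deleted choice by an option of norm $\mu_t$. The replacements have total norm at most $\frac\epsilon{2d}\|\ell^*\|_1\le\frac\epsilon2\mathrm{OPT}$. By monotonicity and (3), every subsequence of steps has a solution of value at most $(1+\epsilon/2)\mathrm{OPT}$. This gives (ii).

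Let $W_t=w_1+\dots+w_t$, and let $W$ be its final value. Since $\sum_t\mu_t\le\|\ell^*\|_1\le d\cdot\mathrm{OPT}$, we have $\mathrm{OPT}\le W\le(2d^2/\epsilon)\mathrm{OPT}$.

Put $a=\lceil\log W\rceil$ and $k=\lceil\log(16d^2/\epsilon^2)\rceil$. The prediction is $a\bmod k$. Ignore steps with $W_t=0$. Give step $t$ the least scale $2^j\ge W_t$ with $j\equiv a\pmod k$, and let steps of equal scale form a phase.

The last scale is $\sigma=2^a\in[W,2W)$, which proves (i). The earlier steps have total size at most $2^{a-k}\le(\epsilon/4)\mathrm{OPT}$, which proves (iii). ∎

*Proof of Theorem 2.3(a).* In each phase, divide the options by the scale and run Lemma 5.5 afresh with $\eta=\epsilon^2/(16d^2)$. Use the same prediction in every phase, namely the one for the solution in Lemma 5.6(ii).

In the last phase, the error is at most $\eta\sigma\le(\epsilon/4)\mathrm{OPT}$. The earlier phases add at most $(\epsilon/4)\mathrm{OPT}$, whatever is selected there. By (3), the final value is at most $(1+\epsilon)\mathrm{OPT}$. ∎

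### 5.3 Maximization

*Proof of Theorem 2.3(b).* Fix an optimal solution, with load $\ell$. For each agent with $\ell_i>0$, let $t_i$ be the first step at which this solution gives the agent at least $\epsilon\ell_i/T$, and let $a_i$ be that amount.

The prediction names these agents. For each of them it gives $t_i$, the index of the option chosen at $t_i$, and an integer $j_i$ such that
$$u_i:=2^{j_i}a_i\in\Big(\frac{\epsilon\ell_i}{2T},\ \frac{\epsilon\ell_i}T\Big].$$
This takes $O(d\log(TK/\epsilon))$ bits, and the algorithm knows $u_i$ from step $t_i$ on.

Let $Q=\lceil2T/\epsilon\rceil$. From step $t_i$ on, encode an entry $v_i$ as $\min\{\lfloor v_i/u_i\rfloor,Q\}$. Encode it as 0 before $t_i$, or if $\ell_i=0$. Use Lemma 5.1 to match the encoded sum of the optimal solution.

A code multiplied by $u_i$ never exceeds the true entry. For entries of the optimal solution, it falls short by at most $\epsilon\ell_i/T$. So every agent receives at least $(1-\epsilon)\ell_i$. Monotonicity and homogeneity finish the proof. ∎

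## 6 Applications

**Online Routing.** We use the routing model of [9], where each request comes with a set of candidate paths. Here every request has unit demand and must use a single candidate.

*Proof of Theorem 2.2.* Take a chain of $(n+1)\lceil\log p\rceil$ links, each consisting of two parallel arcs labeled 0 and 1. The binary expansion of $a\in\mathbb F_p^{n+1}$ specifies an end-to-end path $P(a)$. If two collections of such paths load every arc equally, then their vectors have the same sum in $\mathbb F_p^{n+1}$.

For (a), let $n=\lfloor\min\{1/(3\epsilon),\,d/(15\log d)\}\rfloor\ge2$. Apply Lemma 4.1 with $H=n$ and a prime $p\in(n^3,2n^3]$. For each level $L_j$, issue one request with the candidates
$$P\Big(\sum_{t\in L_j}a_t^\theta(z_t)\Big),\qquad z\in Z^{L_j}.$$
These paths are distinct, because $z_t$ is the coefficient of $\mathbf b_t$. The designated one has $z=\theta|_{L_j}$. Then issue requests whose only candidate is a single arc, until every designated arc load equals $n$.

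Each link carries $2n$ in total, so $\mathrm{OPT}=n$. By Lemma 4.1(ii), every other solution has congestion at least $n+1$.

The chain has at most $15n\log n\le d$ arcs. We use at least $d/(30n\log n)$ disjoint copies in sequence, each with its own $\theta$, and add unused arcs to reach $d$. The family is branching and has $\log|\Theta|\ge dn/60$. Since $\epsilon n<1/2$, Lemma 4.2 proves (a).

For (b), take $H=2$ and a prime $p\in(n,2n]$, where $n=\Theta(d/\log d)$ is largest with $2(n+1)\lceil\log2n\rceil\le d$. For each $t\in[N]$, issue a request with candidates $P(0)$ and $P(a_t^\theta(1))$. Then pad all designated loads to $N$. As before, the family is branching and every other solution has congestion at least $N+1$. Since $N\le d^2/8$, we have $\epsilon N<1/2$, and Lemma 4.2 gives $B>N-1$. ∎

**Online Nash Social Welfare.** Here the objective is to maximize $(\prod_i\ell_i)^{1/d}$.

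**Corollary 6.1.** *There is a constant $C'$ such that, for $\epsilon\le d^{-C'}$, the bit bound of Theorem 2.1 holds, up to a constant factor, for $(1-\epsilon)$-competitive Nash social welfare on $s$-sparse instances with at most two options per step.*

*Proof.* Use the family of Theorem 2.1 with $\gamma=1$ and accuracy $\epsilon^{1/4}$. For $C'\ge2$, we have $dU^2\le1/(9\epsilon)$. The loads of each pair have product at most $U^2$. In a non-designated solution, some pair has product at most $U^2-1$, so the welfare is at most $U(1-U^{-2})^{1/d}\le U(1-9\epsilon)$. Apply Lemma 4.2. ∎

**Two Identical Machines.** In the model of [1], an algorithm maintains several schedules online and outputs the best one. The logarithm of their number is the prediction size.

**Corollary 6.2.** *Let $S(\epsilon)$ be the least number of parallel schedules that achieves makespan ratio $1+\epsilon$ on two identical machines, without preemption. As $\epsilon\to0$,*
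$$\Omega\Big(\frac{\log^2(1/\epsilon)}{(\log\log(1/\epsilon))^2}\Big)\le\log S(\epsilon)\le O(\log^3(1/\epsilon)).$$

*Proof.* The upper bound is Theorem 2.3(a). For the lower bound, take the integers $u_t$ and $U$ from the proof of Theorem 2.1, with $d=2$, $s=\gamma=1$ and accuracy $3\epsilon$. Release jobs $u_1,\dots,u_N$, followed by jobs of sizes $3U-\sum_t\theta_tu_t$ and $3U-\sum_t(1-\theta_t)u_t$.

The optimum is $3U<1/\epsilon$ and all sizes are integers, so a $(1+\epsilon)$-approximate schedule is optimal. The last two jobs both exceed $2U$, so an optimal schedule separates them. By (2), it is then unique up to exchanging the machines.

For each of the two namings of the machines, the family is branching. Hence one online schedule is optimal for at most two strings $\theta$, and $S(\epsilon)\ge2^{N-1}$. ∎

## 7 Closing Remarks

At high accuracy and with polynomially many options, integral allocation needs about $s$ short parameters per agent, where fractional allocation needs one. Three gaps remain.

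- With exponentially many options, the factor $\log K$ in Theorem 2.3 is polynomial in $d$, and we do not know whether it is necessary.
- For MinMax with $\epsilon\ge(\log d)/d$, we place the prediction size only between $d/\epsilon$ and $d/\epsilon^2$, up to logarithmic factors.
- For two machines, the exponent of $\log(1/\epsilon)$ lies between 2 and 3.

Our upper bounds concern the size of the prediction. We do not show that it can be computed efficiently or learned from samples.

## A MinMax at Moderate Accuracy

*Proof of Proposition 2.4.* By Lemma 5.6, it suffices to treat the last phase. Rescale so that $\sigma=1$, and hence $\epsilon/(4d^2)\le\mathrm{OPT}\le1$. Let $x$ be the solution from Lemma 5.6(ii), with load $\ell$.

The prediction gives a power of two $\zeta$ with $\frac12\epsilon^2\mathrm{OPT}<\zeta\ln d\le\epsilon^2\mathrm{OPT}$. It also lists the $O(d\epsilon^{-2}\log d)$ entries of $x$ that exceed $\zeta$. Each entry is described by its agent, the rank of its step among the steps of size above $\zeta$, and its value rounded up to a multiple of $\epsilon\zeta$. There are at most $1/\zeta$ such steps, so each entry takes $O(\log(d/\epsilon))$ bits.

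At each step, keep the options that are at most the listed values in the listed positions and at most $\zeta$ elsewhere. (If a wrong prediction leaves none, select any option.) Erase the listed positions from these options. The solution $x$ survives, with some residual load $\ell^0$. Lemma 5.4 with $\kappa=\epsilon^2/(8d^2)$ gives fractional points $y_t$ with $\sum_ty_{t,i}\le\ell_i^0+\epsilon\,\mathrm{OPT}$ for every $i$.

We round with a pessimistic estimator [15]. For the current integral and fractional residual loads $X$ and $Y$, let
$$\Phi=\sum_i(1+\epsilon)^{X_i/\zeta}\,e^{-\epsilon Y_i/\zeta}.$$
A random option $v$ with mean $y_t$ satisfies $\mathbb E(1+\epsilon)^{v_i/\zeta}\le1+\epsilon y_{t,i}/\zeta\le e^{\epsilon y_{t,i}/\zeta}$. So some option does not increase $\Phi$, and we select it.

At the end, $\Phi\le d$. Since $\epsilon/\ln(1+\epsilon)\le1+\epsilon$, this gives $X_i\le(1+\epsilon)(Y_i+\epsilon\,\mathrm{OPT})$. The erased positions add at most $(1+\epsilon)(\ell_i-\ell_i^0)$. Including the earlier phases, every load is at most $(1+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

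## B Minimization without Subadditivity

*Proof of Proposition 2.5.* Fix $D>\max\{N,8\rho^2\}$. For $\theta\in\{0,\dots,2^N-1\}$, put $\lambda=D^{2\theta+1}$. The first $N$ steps follow a binary search for $\theta$. The query "is $\theta\ge j$?" is presented as the options $(D^{2j},0)$ for yes and $(0,D^{-2j})$ for no. The last step has the single option $(\lambda,1/\lambda)$.

Each correct answer adds at most $\lambda/D$ to the first load or at most $1/(\lambda D)$ to the second. Hence $\mathrm{OPT}\le1+N/D\le2$.

Putting weight at least $1/2$ on a wrong answer gives $\ell_1\ge D\lambda/2$ or $\ell_2\ge D/(2\lambda)$. In either case $\sqrt{\ell_1\ell_2}\ge\sqrt{D/2}>2\rho$.

A deterministic online algorithm puts weight above $1/2$ on all the correct answers for at most one $\theta$. So the list must have at least $2^N$ members. By homogeneity, a common rescaling places all these instances in a bounded domain. ∎
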